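# Recycled Quantized Perturbation (RQP): The Randomness Needed for Individual Privacy in Average Consensus on Well-Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADQSP protocol of Li et al. uses real-valued random masks to bring the mutual information between each private value and the adversary's view down to its ideal level. We determine how much randomness this guarantee needs. The data are independent, with smooth densities and finite variances. A node must be protected whenever $h$ of its edges are hidden from the passive coalition and the eavesdropper. On a $2h$-edge-connected network with $n$ nodes and $m$ edges, the optimal rate is exactly $m/h-n+1$ random bits per bit of output precision. On a $d$-regular, $d$-edge-connected network, the rate is zero if and only if $h>d/2$. In that regime, apart from one boundary case, a finite seed gives convergence to the exact average with leakage within $\varepsilon$ of the ideal over the whole infinite run. Even a deterministic protocol then has finite leakage. Removing the eavesdropper leaves these rates unchanged on triangle-free graphs and lowers them by at most one on complete graphs. The guarantee concerns one private value at a time, and we show that no finite seed can protect the data jointly.

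## I. Introduction

In distributed average consensus, the nodes of a network compute the mean of their data by talking to their neighbors. Information-theoretical approaches protect the data with random noise. The noise either cancels in the sum, as in secure multiparty computation (SMPC) [2], or stays in the output, as in differential privacy.

Li, Gundersen, Lopuhaä-Zwakenberg and Heusdens [1] connect these two approaches through adaptive differentially quantized subspace perturbation (ADQSP). They measure the leakage of node $i$ by the mutual information between its value $S_i$ and the adversary's view. They show that perfect accuracy reveals the sum over each honest component. They also show that the leakage of ADQSP approaches the leakage of that sum as its mask variance grows. This level of privacy cannot be improved. Its cost might be, since ADQSP draws $2m$ real Gaussian variables and dithers every message.

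Existing work on the cost in randomness falls into two groups. The first protects all inputs jointly. The randomness complexity of XOR is studied in [3], [4]. The closest work to ours is by Sun [5], who shows that interactive summation over a finite field, on a complete graph with $t$ colluders, costs exactly $t(n-1)/(n-t)$ random symbols per output symbol. The second group protects only prescribed subsets of the inputs. Li, Zhao and Sun [6] solve this problem for one-hop protocols with keys dealt in advance, and their optimal key rate is always positive.

The setting of [1] combines individual privacy with interaction. We show that this combination can remove the need for fresh noise, and we find the point at which it stops doing so.

### A. Paper contribution

All results assume independent data with smooth densities and finite variances (Assumption 1), and digital protocols with a fixed schedule.

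1. We prove lower bounds on randomness for all such protocols, linear or not, with any number of rounds. Theorem 1 treats both adversaries of [1] on graphs of minimum degree at least $2h$. Theorem 2 uses a potential function to treat the passive adversary alone, on complete graphs and on graphs of large degree.
2. We propose recycled quantized perturbation (RQP), in which the messages for one block of digits supply the masks for later digits. Its precision grows linearly with the number of transmitted bits. Every node with $h$ secure edges has leakage within $\varepsilon$ of the ideal (Theorem 3).
3. Against both adversaries the bounds match on $2h$-edge-connected graphs and on $d$-regular, $d$-edge-connected graphs (Theorem 4). On the complete graph with $t$ passive nodes, a finite seed suffices if $n\ge 2t+3$. If $n\le 2t$, the randomness must grow linearly with the precision.

Several ingredients come from elsewhere. Independent data mask one another in weakly secure network coding [7], and earlier messages serve as keys for wiretap channels in [8]. Sun [5] balances edge loads by summing different symbols along different trees, and the proof of Theorem 1 adapts his covering argument. Our initialization is the modular masking of [2]. Our key derivation is privacy amplification [9] with subset-sum hashing [10].

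### B. Outline and Notation

Section II gives the model and Section III the impossibility results. Section IV describes RQP, and Section V analyzes it. Section VI derives the optimal rates and compares them with existing approaches. Section VII concludes.

Logarithms have base 2, and $H_2$ is the binary entropy function. A set used as a subscript denotes a tuple, and $\Sigma_{\mathcal B}=\sum_{j\in\mathcal B}S_j$. The edges with exactly one endpoint in $\mathcal B$ form $\partial\mathcal B$. An *$h$-star at $i$* is a set of $h$ edges incident to $i$.

## II. Preliminaries

### A. Privacy-preserving distributed average consensus

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge3$ nodes and $m$ edges. Node $i$ has neighborhood $\mathcal N_i$, degree $d_i$ and private value $S_i$. The signed incidence matrix has entries $B_{e,j}$. Every node wants to learn $\Sigma_{\mathcal V}/n$.

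**Assumption 1.** The $S_i$ are independent and have finite variances. Each has an absolutely continuous density $f_i$ with $\int|f_i'|\le\beta<\infty$.

Gaussian and Laplace data qualify. Every nonempty partial sum has density at most $\beta$ and finite variance, so its differential entropy is finite. Hence $I(S_i;\Sigma_{\mathcal C})<\infty$ whenever $|\mathcal C|\ge2$.

Node $i$ has private coins $\Xi_i$, independent of the data and of the other coins. Put $X_i=(S_i,\Xi_i)$. A *protocol* sends messages along edges according to a fixed schedule. Each message is discrete, has finite entropy, and is a function of the sender's $X_i$ and the messages it has received. We write $\tau$ for the transcript and $\tau_{\mathcal F}$ for its part on an edge set $\mathcal F$.

### B. Adversary model

As in [1], a passive adversary cooperates with an eavesdropper. The former holds a set $\mathcal A$ of corrupt nodes, and the latter taps some edges. An edge is *secure* if it is untapped and both endpoints are honest. If $\mathcal F$ is the set of secure edges, the joint view is
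$$
\mathcal O_{\mathcal A,\mathcal F}=(X_{\mathcal A},\tau_{\mathcal E\setminus\mathcal F}).
$$
The protocol knows neither $\mathcal A$ nor $\mathcal F$. When no edge is tapped, we write $\mathcal O_{\mathcal A}$. Secure edges are a given resource and stay secure throughout the run.

### C. Performance evaluation and corresponding metrics

*1) Output accuracy.* A finite run has *precision $L$* if every node $j$ ends with an estimate $x_j$ satisfying $\mathbb E(x_j-\Sigma_{\mathcal V}/n)^2\le4^{-L}$.

*2) Individual privacy.* For $1\le h\le\min_i d_i$, let
$$
\lambda_h=\max I(S_i;\mathcal O_{\mathcal A,\mathcal F}),
$$
where the maximum is over all $(i,\mathcal A,\mathcal F)$ such that $i$ has at least $h$ secure edges. Let $\lambda_h^{\rm pas}$ be the same maximum with no tapped edges. If $\mathcal C$ is the component of $i$ in $(\mathcal V,\mathcal F)$, the *ideal leakage* of $i$ is $I(S_i;\Sigma_{\mathcal C})$. ADQSP addresses the case $h=1$.

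*3) Randomness.* A finite run with discrete coins uses $R=\sum_iH(\Xi_i)$ random bits. The *randomness rate* $\rho_h$ is the infimum of all $\rho$ for which there are runs of every precision $L$ with
$$
R\le\rho L+o(L),\qquad \lambda_h=o(L).
$$
Using $\lambda_h^{\rm pas}$ instead defines $\rho_h^{\rm pas}\le\rho_h$. The lower bounds need only this weak privacy condition. RQP will come within $\varepsilon$ of the ideal leakage.

## III. Problem analysis and impossibility results

Throughout this section we fix a run of precision $L$ that uses $R$ random bits. The $O(1)$ terms depend only on the graph and the densities. Define
$$
L_i=I(S_i;\tau),\quad r_i=I(\Xi_i;\tau\mid S_i),\quad Z_i=\lfloor2^LS_i\rfloor,\quad Z=\lfloor2^L\Sigma_{\mathcal V}\rfloor .
$$
Note that $\sum_ir_i\le R$. The quantity $L_i$ may be much larger than $L$, because a node can use digits of its data beyond the required precision in place of coins. The bounds below allow for this.

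**Lemma 1.** Let $\emptyset\ne\mathcal B\subsetneq\mathcal V$.

(a) At every point of the run, $X_{\mathcal B}$ and $X_{\mathcal V\setminus\mathcal B}$ are independent given $\tau_{\partial\mathcal B}$, and all the $X_i$ are independent given $\tau$.

(b) $H(\tau)=\sum_i(L_i+r_i)$.

(c) $\mathbb E\operatorname{Var}(\Sigma_{\mathcal B}\mid\tau_{\partial\mathcal B})\le n^24^{-L}$.

(d) $H(Z_i\mid\tau)=O(1)$. Each of $H(Z_i)$, $L_i$ and $I(Z;\tau)$ is at least $L-O(1)$.

*Proof.* See Appendix A.

Part (a) is the standard rectangle property of protocols. Part (c) is a quantitative form of [1, Proposition 1]. It shows that a perfectly accurate protocol leaks at least the ideal amount whenever $\mathcal C\neq\mathcal V$.

### A. Impossibility result I: Without a secure majority, randomness grows with precision

**Theorem 1.** If every degree is at least $2h$, then
$$
R+\frac mh\,\lambda_h\ \ge\ \Big(\frac mh-n+1\Big)L-O(1). \tag{1}
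$$
If in addition $\mathcal G$ is triangle-free or $h=1$, then (1) holds with $\lambda_h^{\rm pas}$ in place of $\lambda_h$.

*Proof.* See Appendix B.

### B. Impossibility result II: The passive adversary alone forces nearly the same cost

In a graph with triangles, the honest neighbors of a node can talk to each other unobserved. The covering argument behind Theorem 1 then becomes weak. We replace it with a potential function that follows the run one message at a time.

**Theorem 2.**

(a) Let $\mathcal G$ be $d$-regular with $d\ge2h$. Suppose that every neighborhood induces a disjoint union of cliques, as it does in a complete graph. Then
$$
R+\frac mh\,\lambda_h^{\rm pas}\ \ge\ \Big(\frac mh-n\Big)L-O(1).
$$

(b) Let $\mathcal G$ be any graph of minimum degree $d$, and put $p=h/d+\sqrt{(\ln d)/d}$. If $2p\le1-d^{-2}$, then
$$
2pR+n\lambda_h^{\rm pas}\ \ge\ (1-2p-d^{-2})\,nL-O(1).
$$

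*Proof.* See Appendix C.

### C. Impossibility result III: A finite seed cannot give joint privacy

Let $\lambda^{\rm joint}=\max_jI(S_{\mathcal V};\mathcal O_{\{j\}}\mid S_j,\Sigma_{\mathcal V})$. This is what one corrupt node learns about the whole data vector beyond its own value and the total.

**Proposition 1.** On every connected graph, $R+\lambda^{\rm joint}\ge L/(2m)-O(1)$.

*Proof.* See Appendix D.

## IV. Proposed RQP protocol

Suppose uniform digits modulo $q$ are added along a spanning tree. The $n-1$ partial sums on the edges are then uniform modulo $q$, independent of each other and independent of the total. Each is known to both endpoints of its edge. Thus summing one digit creates $n-1$ edge keys.

Spread evenly, these keys give each edge $(n-1)/m$ key digits per data digit. A node with $h$ secure edges needs one hidden key digit per data digit. The process should therefore sustain itself when $h(n-1)>m$. To make this work for real data, we must handle carries, nonuniform leading digits, and the dependence of the keys on the data they protect.

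### A. Tree designs

An *$h$-design* consists of spanning trees $\mathcal T_1,\dots,\mathcal T_N$, rooted at node 1, and integers $k_e\ge0$, such that the numbers $a_e=k_e+|\{\nu:e\in\mathcal T_\nu\}|$ satisfy
$$
\sum_{e\in\mathcal F_0}a_e\ge N+1\quad\text{for every $h$-star }\mathcal F_0. \tag{2}
$$
Trees may repeat. The integer $k_e$ counts the fresh random symbols sent on edge $e$ in each stage. The *rate* of the design is $\sum_ek_e/N$.

### B. Quantization and mask scales

Fix an integer $s\ge\log n$ and put $\Delta_0=1$. For $b\ge1$ define
$$
q_b=2^{s+b},\qquad \Delta_b=\frac{\Delta_{b-1}}{q_b^N},\qquad \eta_{b-1}=\frac{\Delta_b}{q_b},\qquad Q_b=\frac{\eta_{b-1}}{\eta_b}=2^{N+1}q_b^N. \tag{3}
$$
Stage $b$ quantizes with cell width $\Delta_b$ and then masks the digits between the scales $\eta_{b-1}$ and $\eta_b$. These scales lie well below $\Delta_b$, so a mask rarely causes a carry into digits that have already been used.

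A key $K_e$ of stage $b$ consists of $a_e$ symbols from $\{0,\dots,q_b-1\}$. We read it as a bit string $(K_{e,r})_r$ and hash it to
$$
\varphi_{b,e}(K_e)=\sum_r\alpha_{b,e,r}K_{e,r}\bmod Q_b .
$$
The coefficients $\alpha_{b,e,r}$ are public constants of the protocol, supplied by Proposition 2.

### C. Details of the proposed approach

Fix $\delta>0$, a positive integer $\Omega_0$, and a power of two $\Omega>n(\Omega_0+2)$. To *announce* a value is to relay it to all nodes along a fixed tree.

**Algorithm 1: RQP**

*Initialization.*

1. For each edge $e$, a fixed endpoint draws $z_e^{(0)}$ uniformly from $\eta_0\mathbb Z\cap[0,\Omega)$ and sends it over $e$. These values form the *seed*.
2. Node $j$ writes $S_j/\delta+\sum_eB_{e,j}z_e^{(0)}=g_j+y_j^{(0)}$ with $g_j\in\mathbb Z$ and $y_j^{(0)}\in[0,1)$. It announces $g_j\bmod\Omega$ and $o_j=\lfloor S_j/(\delta\Omega_0)+1/2\rfloor$.
3. All nodes set $\sigma^{(0)}$ to the integer nearest to $\Omega_0\sum_jo_j$ that is congruent to $\sum_jg_j$ modulo $\Omega$.

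*Stage $b=1,2,\dots$*

4. **Quantize.** Node $j$ writes $y_j^{(b-1)}=\Delta_bD_j^{(b)}+\hat y_j$ with $D_j^{(b)}\in\{0,\dots,q_b^N-1\}$ and $\hat y_j\in[0,\Delta_b)$. It expands $D_j^{(b)}=\sum_{\nu=1}^Nq_b^{\nu-1}D_{j,\nu}$ in base $q_b$.
5. **Add.** For each $\nu$, node $j$ computes $P_{j,\nu}=D_{j,\nu}+\sum_kP_{k,\nu}$, where $k$ ranges over its children in $\mathcal T_\nu$. It sends this integer to its parent. The root announces $P_{1,\nu}$.
6. **Recycle.** On each edge $e$, a fixed endpoint sends $k_e$ fresh uniform symbols from $\{0,\dots,q_b-1\}$. The key $K_e$ consists of these symbols and the residues modulo $q_b$ of the child-to-parent messages that crossed $e$ in step 5.
7. **Perturb.** Node $j$ computes $\mu_j^{(b)}=\sum_eB_{e,j}\varphi_{b,e}(K_e)$ and writes $\hat y_j+\eta_b\mu_j^{(b)}=\Delta_bc_j^{(b)}+y_j^{(b)}$ with $c_j^{(b)}\in\mathbb Z$ and $y_j^{(b)}\in[0,\Delta_b)$. It announces the carry $c_j^{(b)}$.
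8. **Update.** All nodes set $\sigma^{(b)}=\sigma^{(b-1)}+\Delta_b\big(\sum_\nu q_b^{\nu-1}P_{1,\nu}+\sum_jc_j^{(b)}\big)$ and output $\delta\sigma^{(b)}/n$.

## V. Information-theoretical analysis of the proposed approach

### A. Output accuracy

The masks sum to zero over the network. Hence $|\sum_jg_j-\Omega_0\sum_jo_j|\le n+n\Omega_0/2<\Omega/2$, and step 3 gives $\sigma^{(0)}=\sum_jg_j$. Induction on $b$ then gives
$$
\Sigma_{\mathcal V}/\delta=\sigma^{(b)}+\sum_jy_j^{(b)} .
$$
The output error after stage $b$ is therefore always less than $\delta\Delta_b$.

Stage $b$ gains $N(s+b)$ bits of precision, transmits $O(s+b)$ bits, and draws $(s+b)\sum_ek_e$ random bits. Precision $L$ is reached after $O(\sqrt L)$ stages, with an overshoot of $O(\sqrt L)$ bits.

### B. Individual privacy

We first analyze the stages for uniform residuals.

**Proposition 2.** Fix an $h$-design. There are finite numbers $\varepsilon_s$, tending to zero as $s\to\infty$, and hash coefficients for each $s$, with the following property. For every $h$-star $\mathcal F_0$ at a node $i$, there is a function $\Phi$ of $y^{(0)}$ and the coins of step 6 such that:

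(a) $\Phi$ determines all messages of stages $b\ge1$ on edges outside $\mathcal F_0$. It also determines $y_j^{(0)}$ for every node $j$ not incident to $\mathcal F_0$.

(b) If $y^{(0)}$ is uniform on $[0,1)^n$ and independent of those coins, then $I(y_i^{(0)}\bmod\eta_0;\Phi)\le\varepsilon_s$.

*Proof.* See Appendix E.

The keys of step 6 thus protect all digits below the scale $\eta_0$. The seed protects the digits above it.

**Theorem 3.** Under Assumption 1, fix an $h$-design of rate $\rho$ and $\varepsilon>0$. The parameters of RQP can be chosen so that the following hold.

(a) For every $L$, precision $L$ is reached with $O(L)$ transmitted bits after initialization and with $R\le\rho L+O(\sqrt L)$. If $\rho=0$, the finite seed is the only randomness ever used.

(b) If node $i$ has at least $h$ secure edges, then the view of the entire infinite run satisfies
$$
I(S_i;\mathcal O_{\mathcal A,\mathcal F})\le I(S_i;\Sigma_{\mathcal C})+\varepsilon ,
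$$
where $\mathcal C$ is the component of $i$ in $(\mathcal V,\mathcal F)$.

(c) If $\rho=0$ and the seed is set to zero, the protocol is deterministic, has the same accuracy, and has $\lambda_h<\infty$ over the entire infinite run.

*Proof.* Part (a) was shown in Section V-A. For (b) and (c), see Appendices F and G.

## VI. Optimal rates and connection to existing approaches

### A. The proposed approach attains the lower bound

We use the theorem of Nash-Williams and Tutte [11], [12]. It states that a multigraph has $k$ edge-disjoint spanning trees if and only if every partition of its nodes into $r$ parts has at least $k(r-1)$ crossing edges. In particular, a $2h$-edge-connected graph has $h$ such trees.

**Theorem 4.** Let Assumption 1 hold.

(a) Suppose $\mathcal G$ has minimum degree at least $2h$ and has $h$ edge-disjoint spanning trees, as every $2h$-edge-connected graph does. Then
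$$
\rho_h=\frac mh-n+1 .
$$
If $\mathcal G$ is also triangle-free, or if $h=1$, then $\rho_h^{\rm pas}=\rho_h$.

(b) Suppose $\mathcal G$ is $d$-regular and $d$-edge-connected. Then
$$
\rho_h=\max\Big\{0,\ \frac mh-n+1\Big\},
$$
which is zero exactly when $h>d/2$. In that case an $h$-design of rate zero exists, unless $\mathcal G$ is complete and $n=2h$.

*Proof.* (a) The lower bounds follow from Theorem 1. For the upper bound, repeat each of the $h$ trees $c$ times and choose $k_e$ so that every $a_e$ equals $c+1$. Then $N=hc$ and (2) holds. The rate is $m(c+1)/(hc)-(n-1)$. Apply Theorem 3 and let $c\to\infty$.

(b) If $h\le d/2$, part (a) applies and gives a rate of at least one. Suppose $h>d/2$, and replace every edge by $n-1$ parallel copies. A partition into $r\ge2$ parts then has at least $(n-1)rd/2\ge m(r-1)$ crossing edges. So there are $m$ edge-disjoint spanning trees in the multigraph. By counting edges, they use each edge of $\mathcal G$ exactly $n-1$ times. Moreover,
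$$
h(n-1)\ge\frac{(d+1)(n-1)}2=m+\frac{n-1-d}2 .
$$
Hence (2) holds with $N=m$ and all $k_e=0$, unless $d=n-1$ and $n=2h$. In that remaining case, repeat the trees $c$ times and take all $k_e=1$. This is a design of rate $1/c$, so $\rho_h=0$ again. ∎

Combining Theorems 2 and 4 gives the following.

**Corollary 1.** Let Assumption 1 hold.

(a) On the complete graph with at most $t\le n-2$ corrupt nodes, put $h=n-1-t$. Then $\rho_h-1\le\rho_h^{\rm pas}\le\rho_h$. If $n\ge2t+3$, a deterministic protocol converges to the exact average with finite $\lambda_h$. If $n\le2t$, every deterministic run of precision $L$ has
$$
\lambda_h^{\rm pas}\ge\frac{2t+1-n}{n-1}\,L-O(1).
$$

(b) Along any sequence of $d$-regular, $d$-edge-connected graphs with $d\to\infty$ and $h/d\to\theta\in(0,1]$, both $\rho_h/n$ and $\rho_h^{\rm pas}/n$ tend to $\max\{0,\frac1{2\theta}-1\}$.

### B. Connection to ADQSP

ADQSP protects a node that has a single honest neighbor. On a connected graph without leaves, Theorem 4(a) shows that this guarantee costs exactly $m-n+1$ random bits per bit of precision. Assuming $h$ secure edges replaces $m$ by $m/h$ on the graphs of Theorem 4.

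RQP uses its secure edges throughout the run, while ADQSP uses them once to send real numbers. For digital protocols, growing secure traffic is unavoidable. Under the hypothesis of Theorem 1, inequality (4) below shows that every $h$-star carries entropy at least $L-\lambda_h-O(1)$.

### C. Connection to SMPC

Table I compares our rates with the rate for joint privacy from [5]. The latter is stated for finite-field inputs and is measured per output symbol.

**Table I. Randomness rates on the complete graph with $n=30$.**

| Corrupt nodes $t$ | 5 | 13 | 15 | 20 | 28 |
|---|---|---|---|---|---|
| Joint privacy [5] | 5.80 | 22.18 | 29 | 58 | 406 |
| $\rho_{29-t}$ | 0 | 0 | 2.07 | 19.33 | 406 |
| Lower bound on $\rho^{\rm pas}_{29-t}$ | 0 | 0 | 1.07 | 18.33 | 406 |

The results also show a limit of the individual metric. On a complete graph with $n\ge2t+3$ and $t\ge1$, RQP with a finite seed is within $\varepsilon$ of the ideal leakage for every honest node and every coalition of at most $t$ nodes. By Proposition 1, some single node nevertheless learns infinitely many bits about the data vector beyond its own value and the total. Near-ideal individual leakage therefore implies no bound on the joint leakage that SMPC controls.

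## VII. Conclusion

For independent smooth data on well-connected networks, we determined the randomness rate of individually private average consensus against a passive coalition and an eavesdropper. On $d$-regular, $d$-edge-connected graphs, the rate vanishes exactly when each protected node has a strict majority of secure edges.

Two questions remain open. For the passive adversary alone, the exact rate on graphs with triangles is unknown in general, and on complete graphs our bounds differ by at most one. For the complete graph with $n=2h$, the rate is zero, but we do not know whether a finite seed suffices for an infinite run.

## Appendix A. Proof of Lemma 1

(a) The messages on $\partial\mathcal B$ take prescribed values exactly when each side, given the prescribed incoming messages, produces the prescribed outgoing ones. This is the intersection of an event in $X_{\mathcal B}$ and an event in $X_{\mathcal V\setminus\mathcal B}$. Conditioning on it preserves independence. The same argument applies to $\tau$ and the partition into single nodes.

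(b) The $X_i$ are independent both before and after conditioning on $\tau$. Hence $H(\tau)=I(X_{\mathcal V};\tau)=\sum_iI(X_i;\tau)$.

(c) Choose $j\notin\mathcal B$. The variable $nx_j-\Sigma_{\mathcal V\setminus\mathcal B}$ estimates $\Sigma_{\mathcal B}$ with mean squared error at most $n^24^{-L}$. It is a function of $(X_{\mathcal V\setminus\mathcal B},\tau_{\partial\mathcal B})$, so it is independent of $\Sigma_{\mathcal B}$ given $\tau_{\partial\mathcal B}$. Its mean squared error is therefore at least the expected conditional variance.

(d) By (c), the integer $Z_i-\lfloor2^L\mathbb E[S_i\mid\tau]\rfloor$ has second moment at most $(n+1)^2$, and hence entropy $O(1)$. So $H(Z_i\mid\tau)=O(1)$. Since $Z-\sum_iZ_i\in\{0,\dots,n-1\}$, also $H(Z\mid\tau)=O(1)$. Every atom of $Z_i$ or $Z$ has mass at most $\beta2^{-L}$, so these variables have entropy at least $L-\log\beta$. Finally, $L_i\ge I(Z_i;\tau)$. ∎

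## Appendix B. Proof of Theorem 1

Order the edges, and let $H_e$ be the entropy of $\tau_e$ given $Z$ and the transcripts of all earlier edges. By Lemma 1,
$$
\sum_eH_e=H(\tau)-I(Z;\tau)\le\sum_iL_i+R-L+O(1).
$$

Let $\mathcal F$ be an $h$-star at $i$, let $\mathcal A$ consist of all nodes not incident to $\mathcal F$, and put $\mathcal O=\mathcal O_{\mathcal A,\mathcal F}$. Since $d_i>h$, the set $\mathcal A$ is nonempty. Thus $\mathcal O$ determines some estimate $x_j$, and $H(Z\mid\mathcal O)=O(1)$ as in Lemma 1(d). It follows that
$$
\begin{aligned}
L_i&\le I(S_i;\mathcal O,Z,\tau_{\mathcal F})\\
&\le\lambda_h+O(1)+H(\tau_{\mathcal F}\mid\tau_{\mathcal E\setminus\mathcal F},Z)\le\lambda_h+O(1)+\sum_{e\in\mathcal F}H_e .
\end{aligned} \tag{4}
$$
Average (4) over the $h$-stars at $i$, multiply by $d_i/(2h)$, and sum over $i$. This gives
$$
\sum_i\frac{d_i}{2h}L_i\le\frac mh\lambda_h+\sum_eH_e+O(1).
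$$
Combining this with the bound on $\sum_e H_e$ yields
$$
R+\frac mh\lambda_h\ge L+\sum_i\Big(\frac{d_i}{2h}-1\Big)L_i-O(1).
$$
The coefficients are nonnegative, so $L_i\ge L-O(1)$ gives (1).

If $\mathcal G$ is triangle-free or $h=1$, then $\mathcal F$ contains every edge between honest nodes. In that case $\mathcal O=\mathcal O_{\mathcal A}$, and (4) holds with $\lambda_h^{\rm pas}$. ∎

## Appendix C. Proof of Theorem 2

For each node $i$, define a random coalition $\mathcal A_i\not\ni i$, independent of the run.

- In case (a), $\mathcal A_i$ contains all nodes except $i$ and a uniformly chosen set of $h$ of its neighbors. Put $p=h/d$.
- In case (b), $\mathcal A_i$ contains each node other than $i$ independently with probability $1-p$.

In both cases $p\le1/2$, and a given neighbor of $i$ lies outside $\mathcal A_i$ with probability $p$. Expectations below are over these coalitions. We will prove
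$$
\sum_i\mathbb E\,I(S_i;\mathcal O_{\mathcal A_i})+2pR\ge(1-2p)\sum_iL_i . \tag{5}
$$

*The potential.* At any point of the run, and for $i\notin\mathcal A$, put
$$
\ell_i(\mathcal A)=I(X_i;\mathcal O_{\mathcal A})-H(\tau_{\partial\{i\}}\mid X_i,\mathcal O_{\mathcal A}),\qquad \Psi=\sum_i\mathbb E\,\ell_i(\mathcal A_i).
$$
Both terms of $\ell_i$ are at most $H(\tau)$, so they are finite. Initially $\Psi=0$.

Let the next message $M$ go from $u$ to $v$, and let all views refer to the moment before it is sent. Then $M$ is a function of $\mathcal O_{\{u\}}$. The chain rule gives the change in $\ell_i(\mathcal A)$ in three cases.

- If $i=v$, the change is $-H(M\mid\mathcal O_{\mathcal A\cup\{v\}})$. This is zero when $u\in\mathcal A$.
- If $i\ne v$ and $v\notin\mathcal A$, the change is zero.
- If $i\ne v$ and $v\in\mathcal A$, the change is
$$
I(X_i;M\mid\mathcal O_{\mathcal A})+I(\tau_{\partial\{i\}};M\mid X_i,\mathcal O_{\mathcal A})=I(\mathcal O_{\{i\}};M\mid\mathcal O_{\mathcal A})\ge0 .
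$$
For $i=u$, this equals $H(M\mid\mathcal O_{\mathcal A})$.

Hence $\Psi$ increases by at least $(1-p)E_1-pE_2$, where
$$
E_1=\mathbb E\big[H(M\mid\mathcal O_{\mathcal A_u})\,\big|\,v\in\mathcal A_u\big],\qquad
E_2=\mathbb E\big[H(M\mid\mathcal O_{\mathcal A_v\cup\{v\}})\,\big|\,u\notin\mathcal A_v\big].
$$

*We have $E_2\le E_1$.* In case (b), the two conditioned sets have the same law, so $E_1=E_2$.

In case (a), let $\mathcal K=\mathcal N_u\cap\mathcal N_v$. In $E_2$ we have $\mathcal A_v\cup\{v\}=\mathcal V\setminus\mathcal H$, where $\mathcal H$ consists of $u$ and a uniform $(h-1)$-subset of $\mathcal N_v\setminus\{u\}$. The clique of $\mathcal N_v$ that contains $u$ is $\mathcal K\cup\{u\}$. So $\mathcal B=\mathcal H\cap(\mathcal K\cup\{u\})$ has no edge to $\mathcal H\setminus\mathcal B$, and
$$
H(M\mid\mathcal O_{\mathcal V\setminus\mathcal H})\le H(M\mid\tau_{\partial\mathcal B})=H(M\mid\mathcal O_{\mathcal V\setminus\mathcal B}).
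$$
The equality follows from Lemma 1(a), because $M$ is a function of $(X_{\mathcal B},\tau_{\partial\mathcal B})$.

In $E_1$, the honest neighbors of $u$ form a uniform $h$-subset $\mathcal H'$ of $\mathcal N_u\setminus\{v\}$. A bijection from $\mathcal N_v\setminus\{u\}$ to $\mathcal N_u\setminus\{v\}$ that fixes $\mathcal K$ couples the two choices so that $\mathcal H\cap\mathcal K\subseteq\mathcal H'$. Then $\mathcal A_u\subseteq\mathcal V\setminus\mathcal B$, which gives $E_2\le E_1$.

*Summing over messages.* Let $\tau'$ be the transcript before $M$. By Lemma 1(a),
$$
E_1\ge H(M\mid\mathcal O_{\mathcal V\setminus\{u\}})=H(M\mid\tau').
$$
At the end of the run we therefore have
$$
\Psi\ge(1-2p)H(\tau)=(1-2p)\sum_i(L_i+r_i).
$$
Lemma 1(a) also gives $I(\Xi_i;\mathcal O_{\mathcal A}\mid S_i)\le I(\Xi_i;\tau,X_{\mathcal V\setminus\{i\}}\mid S_i)=r_i$. Hence $\ell_i(\mathcal A)\le I(S_i;\mathcal O_{\mathcal A})+r_i$. Together with $\sum_ir_i\le R$, this proves (5).

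*Conclusion.* In case (a), each expectation in (5) is at most $\lambda_h^{\rm pas}$. Multiply (5) by $d/(2h)$ and use Lemma 1(d).

In case (b), Hoeffding's inequality shows that $i$ has fewer than $h$ honest neighbors with probability at most $d^{-2}$. For every coalition, $I(S_i;\mathcal O_{\mathcal A})\le I(S_i;\tau,X_{\mathcal V\setminus\{i\}})=L_i$. So the $i$-th expectation is at most $\lambda_h^{\rm pas}+d^{-2}L_i$, and Lemma 1(d) completes the proof. ∎

## Appendix D. Proof of Proposition 1

Write $\Sigma=\Sigma_{\mathcal V}$. For an edge $e=\{i,j\}$,
$$
H(\tau_e\mid S_j,\Sigma)\le\lambda^{\rm joint}+H(\tau_e\mid S_{\mathcal V})\le\lambda^{\rm joint}+R,
$$
and the same holds with $i$ in place of $j$. Therefore
$$
H(\tau_e\mid\Sigma)\le I(S_i;S_j\mid\Sigma)+H(\tau_e\mid S_j,\Sigma)+H(\tau_e\mid S_i,\Sigma)\le2(\lambda^{\rm joint}+R)+O(1).
$$
Here $I(S_i;S_j\mid\Sigma)\le I(S_i;\Sigma_{\mathcal V\setminus\{j\}})$ is finite because $n\ge3$. On the other hand, Lemma 1(d) gives
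$$
H(\tau\mid\Sigma)\ge H(Z_1)-I(S_1;\Sigma)-H(Z_1\mid\tau)\ge L-O(1).
$$
Summing the upper bound over the $m$ edges proves the claim. ∎

## Appendix E. Proof of Proposition 2

Let $\omega_b$ list all residues $P_{j,\nu}\bmod q_b$ of stage $b$, including those of the root, and all fresh symbols of that stage. For each tree, the map from digits to residues is a bijection. So $\omega_b$ determines all digits, partial sums and masks of stage $b$.

By (2), we can select $N+1$ entries of $\omega_b$ that belong to keys on $\mathcal F_0$. Call them $Y_b$. Let $J_b$ consist of all other entries of $\omega_b$ and all quotients $\lfloor P_{j,\nu}/q_b\rfloor$. The quotients jointly take at most $\Lambda=n^{nN}$ values. Put $J=(J_b)_{b\ge1}$, let $c$ list all carries, and define $\Phi=(J,c)$.

*Part (a).* A partial sum is determined by its quotient and its residue. So $\Phi$ determines all announcements of the stages and all their messages outside $\mathcal F_0$. Telescoping steps 4 and 7 gives the absolutely convergent series
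$$
y_j^{(0)}=\sum_{b\ge1}\Big[\Delta_b\big(D_j^{(b)}+c_j^{(b)}\big)-\eta_b\mu_j^{(b)}\Big]. \tag{6}
$$
Each term is determined by the announcements and the messages on the edges at $j$. This proves (a).

For part (b), assume that $y^{(0)}$ is uniform.

*Step 1: The stages are independent.* Suppose $y^{(b-1)}$ is uniform on $[0,\Delta_{b-1})^n$ and independent of $\omega_1,\dots,\omega_{b-1}$. Then $\omega_b$ and $\hat y$ are uniform, independent of each other and independent of the earlier $\omega$'s. The vector $y^{(b)}$ is a shift of $\hat y$ modulo $\Delta_b$ by a function of $\omega_b$. So it is uniform and independent of $\omega_1,\dots,\omega_b$. By induction, the $\omega_b$ are independent and uniform, whatever the hash coefficients are.

*Step 2: The carries have small entropy.* We have $|\eta_b\mu_j^{(b)}|\le n\eta_{b-1}=n\Delta_b/q_b\le\Delta_b/2$. Thus $c_j^{(b)}\in\{-1,0,1\}$, and it is nonzero with probability at most $n/q_b$. Hence
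$$
H(c)\le n\sum_{b\ge1}\big[H_2(n/q_b)+n/q_b\big]. \tag{7}
$$
The right side is finite and tends to zero as $s\to\infty$.

*Step 3: Each mask is almost uniform.* Temporarily draw the coefficients of stage $b$ independently and uniformly modulo $Q_b$. Given $J_b$, the variable $Y_b$ is uniform on a set of some size $w(J_b)$. For each value of the other entries of $\omega_b$, the quotients split the $q_b^{N+1}$ values of $Y_b$ into at most $\Lambda$ classes. So $\mathbb E[1/w(J_b)]\le\Lambda/q_b^{N+1}$.

Two distinct values of $Y_b$ differ in some bit. The corresponding difference in $\mu_i^{(b)}\bmod Q_b$ contains the coefficient of that bit with factor $\pm1$, so it is uniform modulo $Q_b$. Let $\chi$ be the collision probability of $\mu_i^{(b)}\bmod Q_b$ given $J_b$. Its mean over the coefficients is thus at most $1/w(J_b)+1/Q_b$.

Entropy is at least $-\log\chi$, and $\log(Q_b\chi)\le(Q_b\chi-1)\log e$. By (3), the mean of
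$$
\log Q_b-H\big(\mu_i^{(b)}\bmod Q_b\mid J_b\big) \tag{8}
$$
is therefore at most $2\Lambda Q_b/q_b^{N+1}=2^{N+2}\Lambda/q_b$.

The quantities (8) are nonnegative. Sum them over the finitely many pairs $(i,\mathcal F_0)$, and fix coefficients for which the sum is at most its mean. Then (8) is at most $\kappa/q_b$ for all pairs at once, where $\kappa$ depends only on the graph and the design.

*Step 4: Combining the stages.* Remove the carries from (6) by setting
$$
y^*=y_i^{(0)}-\sum_b\Delta_bc_i^{(b)},\qquad \xi_b=\lfloor y^*/\eta_b\rfloor\bmod Q_b .
$$
Then $y^*\bmod\eta_0=\sum_{b\ge1}\eta_b\xi_b$. The terms $\Delta_aD_i^{(a)}$ with $a\le b$ and $\eta_a\mu_i^{(a)}$ with $a<b$ are integer multiples of $\eta_{b-1}=Q_b\eta_b$. They do not affect $\xi_b$, so
$$
\xi_b=\big(\psi_b-\mu_i^{(b)}\big)\bmod Q_b
$$
for an integer $\psi_b$ that depends only on $\omega_{>b}=(\omega_a)_{a>b}$. In particular, $\xi_{b+1},\xi_{b+2},\dots$ are functions of $\omega_{>b}$.

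Apply the chain rule from the last digit to the first. By Steps 1 and 3,
$$
\begin{aligned}
H(\xi_1,\dots,\xi_k\mid J)&\ge\sum_{b\le k}H(\xi_b\mid\omega_{>b},J)\\
&=\sum_{b\le k}H\big(\mu_i^{(b)}\bmod Q_b\mid J_b\big)\ge\sum_{b\le k}\log Q_b-\kappa2^{-s}.
\end{aligned}
$$
Thus $I(\xi_1,\dots,\xi_k;J)\le\kappa2^{-s}$ for all $k$. Letting $k\to\infty$ gives $I(y^*\bmod\eta_0;J)\le\kappa2^{-s}$.

Given $c$, the residues of $y^*$ and $y_i^{(0)}$ modulo $\eta_0$ determine each other. Therefore
$$
I(y_i^{(0)}\bmod\eta_0;J,c)\le H(c)+I(y^*\bmod\eta_0;J\mid c)\le2H(c)+\kappa2^{-s}.
$$
Together with (7), this proves (b). ∎

## Appendix F. Necessary result for proving Theorem 3

**Lemma 2.** Let $X$ have an absolutely continuous density $f$ with $\int|f'|\le\beta'$. For $\gamma>0$ and $z\in\mathbb R$, write $X/\gamma+z=K+Y$ with $K\in\mathbb Z$ and $Y\in[0,1)$. Then $Y$ has density at most $1+\gamma\beta'$, and
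$$
D(P_Y\,\|\,\mathrm{Unif})\le D(P_{K,Y}\,\|\,P_K\times\mathrm{Unif})\le2\gamma\beta' .
$$

*Proof.* By rescaling and shifting, assume $\gamma=1$ and $z=0$. Let $p_k$ and $\beta_k$ be the integrals of $f$ and $|f'|$ over $[k,k+1)$. On this cell, $f\le p_k+\beta_k$. Summing over $k$ bounds the density of $Y$. For $p_k>0$,
$$
\int_k^{k+1}f\ln\frac f{p_k}\le\int_k^{k+1}f\,\frac{f-p_k}{p_k}\le\beta_k .
$$
Summing over $k$ and using $\log e<2$ bounds the joint divergence. The first inequality is data processing. ∎

## Appendix G. Proof of Theorem 3(b) and (c)

Put $U_j=(S_j/\delta)\bmod\eta_0$. The integers and the seed values are multiples of $\eta_0$, so $U_j=y_j^{(0)}\bmod\eta_0$.

Let $\mathcal O'$ be the adversary's view with the announcements $o_j$ removed. No other message depends on them. Since $U_i$ is a function of $S_i$,
$$
I(S_i;\mathcal O_{\mathcal A,\mathcal F})\le H(o_{\mathcal V})+I(U_i;\mathcal O')+I(S_i;\mathcal O'\mid U_i). \tag{9}
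$$

*First term.* The integer $o_j$ satisfies $|o_j|\le2|S_j|/(\delta\Omega_0)$. So $\mathbb E|o_j|\to0$ as $\Omega_0\to\infty$ for fixed $\delta$. The geometric law maximizes entropy on the nonnegative integers for a given mean, and the sign costs at most $\Pr(o_j\neq 0)$ bits. Hence $H(o_{\mathcal V})$ is finite and tends to zero.

*Second term.* Choose an $h$-star $\mathcal F_0\subseteq\mathcal F$ at $i$, and take $\Phi$ from Proposition 2. Put $W=(z^{(0)}_{\mathcal E},g_{\mathcal V})$. No corrupt node is incident to $\mathcal F_0$. By Proposition 2(a) and step 2 of the algorithm, $(W,\Phi)$ therefore determines $\mathcal O'$, including the data and coins of the corrupt nodes.

The pair $(U_i,\Phi)$ is a function of $y^{(0)}$ and of coins independent of $(W,y^{(0)})$. Hence
$$
I(U_i;\mathcal O')\le I(U_i;\Phi)+I(W;y^{(0)}).
$$
Given the seed, the pairs $(g_j,y_j^{(0)})$ are independent. Lemma 2 then gives $I(W;y^{(0)})\le2n\delta\beta$. It also shows that $y^{(0)}$ has density at most $1/\pi$, where $\pi=(1+\delta\beta)^{-n}$.

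So the uniform law on $[0,1)^n$ is a mixture that gives weight $\pi$ to the true law of $y^{(0)}$. Let $T$ indicate this component. Conditioning on $T$ raises a mutual information by at most $H(T)=H_2(\pi)$. Proposition 2(b) thus implies $\pi I(U_i;\Phi)\le\varepsilon_s+H_2(\pi)$ under the true law. Altogether,
$$
I(U_i;\mathcal O')\le\frac{\varepsilon_s+H_2(\pi)}\pi+2n\delta\beta . \tag{10}
$$

*Third term.* Let $\mathcal F_{\mathcal C}$ be the set of secure edges inside $\mathcal C$. Let $\Theta$ consist of $S_{\mathcal V\setminus\mathcal C}$, the seed outside $\mathcal F_{\mathcal C}$, and all coins of step 6. It is independent of $S_{\mathcal C}$ and of the seed on $\mathcal F_{\mathcal C}$. Put $S_j'=(g_j+y_j^{(0)})\bmod\Omega$. Then $\mathcal O'$ is a function of $(S'_{\mathcal C},\Theta)$.

Since $(\mathcal C,\mathcal F_{\mathcal C})$ is connected, its incidence map sends $(\eta_0\mathbb Z/\Omega\mathbb Z)^{\mathcal F_{\mathcal C}}$ onto the zero-sum subgroup of $(\eta_0\mathbb Z/\Omega\mathbb Z)^{\mathcal C}$. Given $S_{\mathcal C}$ and $\Theta$, the vector $S'_{\mathcal C}$ is therefore uniform on a coset of that subgroup. The coset is determined by $\Sigma_{\mathcal C}$, $U_{\mathcal C}$ and $\Theta$. By data processing,
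$$
I(S_i;\mathcal O'\mid U_i)\le I(S_i;\Sigma_{\mathcal C},U_{\mathcal C}\mid U_i).
$$

Choose $k\in\mathcal C\setminus\{i\}$ and put $\mathcal B=\mathcal C\setminus\{i,k\}$. The value $U_k$ is determined by $\Sigma_{\mathcal C}$, $U_i$ and $U_{\mathcal B}$. Hence
$$
\begin{aligned}
I(S_i;\Sigma_{\mathcal C},U_{\mathcal C}\mid U_i)&\le I(S_i;\Sigma_{\mathcal C},U_{\mathcal B})\\
&\le I(S_i;\Sigma_{\mathcal C})+I(U_{\mathcal B};S_i,\Sigma_{\mathcal C})\\
&\le I(S_i;\Sigma_{\mathcal C})+\sum_{j\in\mathcal B}I(U_j;S_j+S_k).
\end{aligned}
$$
For the last step, apply the chain rule, and in the $j$-th term also reveal all data other than $S_j$ and $S_k$.

Given $S_j+S_k=y$, the density of $S_j$ is $x\mapsto f_j(x)f_k(y-x)/(f_j*f_k)(y)$. By the product rule and Fubini's theorem, the integral of its absolute derivative has mean at most $2\beta$ over $y$. Apply Lemma 2 with $\gamma=\delta\eta_0\le\delta$. This gives
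$$
I(U_j;S_j+S_k)\le\mathbb E_y\,D(P_{U_j/\eta_0\mid y}\,\|\,\mathrm{Unif})\le4\delta\beta .
$$
Consequently,
$$
I(S_i;\mathcal O'\mid U_i)\le I(S_i;\Sigma_{\mathcal C})+4n\delta\beta . \tag{11}
$$

Insert (10) and (11) into (9). Choose $s$ large, then $\delta$ small, and then $\Omega_0$ large. The error terms do not depend on $(i,\mathcal A,\mathcal F)$, and their sum becomes less than $\varepsilon$. This proves (b).

For (c), the bounds on the first two terms of (9) remain valid when the seed is zero. The third term is at most $H(\lfloor S_i/(\delta\eta_0)\rfloor)$, which is finite because $S_i$ has finite variance. The accuracy argument of Section V-A holds for every value of the seed. ∎
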